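\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\allowdisplaybreaks

\begin{document}

\title{The Random Quadratic Cycle Cover Problem:\\ limit laws and a gap of $\mathrm e$ at every fixed Lasserre level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the quadratic cycle cover problem one covers the nodes of a digraph by disjoint cycles and pays for each pair of consecutive arcs. We determine the optimal value and the strength of the main lower bounds on Erd\H os-R\'enyi instances with arc probability $p$ and independent uniform costs.

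The optimal value tends to $1/p$, and so does that of the quadratic traveling salesman problem. For both problems we find the limit law of the fluctuations. The cheapest linearization based bound of de Meijer and Sotirov tends to $1/(\mathrm e p)$. Our main result is that every fixed level of the Lasserre hierarchy has this same limit. It follows from a deterministic theorem that extends a well-spread fractional exact cover to a solution of any fixed level.

Thus a single small linear program is asymptotically as strong as all of these semidefinite programs, and all of them miss the optimum by a factor $\mathrm e$.
\end{abstract}

\section{Introduction}
A cycle cover of a digraph is a collection of directed cycles whose node sets partition the nodes. In the quadratic cycle cover problem (\textsc{QCCP}) every pair of consecutive arcs has a cost, and one looks for a cycle cover of least total cost. If the cover must be a single cycle, one obtains the quadratic traveling salesman problem (\textsc{QTSP}). Both problems were introduced by J\"ager and Molitor \cite{Jager} and are $\mathcal{NP}$-hard. They include the angular metric and reload cost models used in robotics and network design.

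Exact methods for these problems depend on lower bounds. De Meijer and Sotirov \cite{MS} derive three linearization based bounds of increasing size, called $LBB1$, $LBB2$ and $LBB3$. By a result of Hu and Sotirov \cite{HS}, such bounds are dominated by the first level of the reformulation linearization technique (RLT). Semidefinite bounds are developed in \cite{MS2}. On the Erd\H os-R\'enyi instances in \cite{MS}, the cheap bound $LBB1$ is close to the much more expensive linear programming bounds. On the instances that could be solved, which have at most 30 nodes, it is roughly three quarters of the optimum or more. This raises two questions. How far is $LBB1$ from the optimum on large instances, and can a stronger relaxation close the gap?

For linear costs, random instances are well understood. Aldous \cite{Aldous} proves the $\zeta(2)$ limit for the assignment problem, and W\"astlund \cite{Wastlund} determines the limit for the traveling salesman problem. For the \textsc{QTSP} on the complete digraph, the general theorem of Frankston et al.\ \cite{FKNP} gives the optimum up to a constant factor. The unweighted counterpart of the \textsc{QTSP} is the existence of a tight Hamilton cycle in a random $3$-uniform hypergraph. Its threshold is studied in \cite{DF,NS}, and Chin \cite{Chin} shows that the number of such cycles at the threshold is a lognormal mixture of Poisson variables. The constant $1/\mathrm e$ is known from minimum mean cycles in random networks \cite{MW}.

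Less is known about strong relaxations. Lower bounds for the Lasserre hierarchy on perfect matching constraints are given by Grigoriev \cite{Grigoriev} and by Austrin and Risse \cite{AR}. They rest on parity obstructions, which are absent here. The lower bounds for random constraint satisfaction in \cite{KMOW} require constraints that support pairwise uniform distributions, and the degree constraints of a cycle cover do not.

\paragraph{Main results and outline.}
We answer both questions for independent uniform costs on $G(n,p)$ with $p$ fixed. First, we prove that the optimal values of the \textsc{QCCP} and the \textsc{QTSP} tend to $1/p$, and we determine their fluctuations, which have order $1/n$. This is a weighted analogue of the theorem of Chin. The proof uses small subgraph conditioning \cite{RW,Janson}.

Second, we prove that $LBB1$ and every fixed level of the Lasserre hierarchy tend to $1/(\mathrm ep)$. The same then holds for $LBB2$, $LBB3$ and every fixed RLT level. The main step is a deterministic extension theorem. It turns a fractional exact cover with small sets, small pair weights and a well-conditioned Gram matrix into a Lasserre solution with the same first moments. Extensions of low-degree solutions over the hypercube are studied in \cite{MRX,Kunisky}, and our use of harmonic polynomials is in the spirit of \cite{Kunisky}.

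Section \ref{sec:model} defines the model and states the results. Section \ref{sec:opt} treats the optimal value. The extension theorem is proved in Section \ref{sec:ext} and applied to random instances in Section \ref{sec:bounds}.

\subsection*{Notation}
We write $G=(N,A)$ for a digraph on $n$ nodes, and $\delta^+(i)$ and $\delta^-(i)$ for the arcs leaving and entering node $i$. A \emph{transition} is a pair of arcs $(e,f)$ such that $f$ starts where $e$ ends. The all-ones matrix is $J$, and $\one[\cdot]$ is an indicator. Convergence in distribution is denoted by $\Rightarrow$, and w.h.p.\ means with probability tending to one as $n\to\infty$.

\section{The Random Quadratic Cycle Cover Problem}\label{sec:model}
In this section we define the instances and the bounds, and state the two main theorems.

\begin{definition}
Fix $p\in(0,1]$. In a random instance $(G,Q)$, each of the $n(n-1)$ possible arcs is present independently with probability $p$. Each transition $(e,f)$ has an independent cost $Q_{ef}$ that is uniform on $[0,1]$. All other entries of $Q$ are zero.
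\end{definition}

These are the Erd\H os-R\'enyi instances of \cite{MS} with continuous costs. It is convenient to draw costs for all transitions of the complete digraph. The \textsc{QCCP} is
\[
OPT:=\min\Big\{x^TQx \ \Big|\ x\in\{0,1\}^A,\ \sum_{e\in\delta^+(i)}x_e=\sum_{e\in\delta^-(i)}x_e=1\ \ \forall i\in N\Big\}.
\]
We write $OPT_{tour}$ for the minimum over Hamiltonian cycles.

The bound $LBB1$ chooses $b,c\in\mathbb R^A$ with $b_e+c_f\le Q_{ef}$ for all transitions, so as to maximize the least value of $(b+c)^Tx$ over cycle covers. By linear programming duality its value is
\begin{equation}\label{eq:lbb}
v^1_{LBB}=\min\Big\{\sum_{(e,f)}Q_{ef}y_{ef}\ \Big|\ y\ge0,\ \sum_f y_{ef}=\sum_f y_{fe}=x_e\ \ \forall e,\ \sum_{e\in\delta^+(i)}x_e=1\ \ \forall i\Big\},
\end{equation}
where $y$ is indexed by the transitions of $G$.

\begin{definition}
The level $k$ Lasserre bound \cite{Lasserre}, denoted by $v^k_{LAS}$, is the minimum of $\pE[x^TQx]$ over all linear functionals $\pE$ on polynomials of degree at most $2k$ with the following properties. We have $\pE[1]=1$, and $\pE[g^2]\ge0$ whenever $\deg g\le k$. Moreover, $\pE$ vanishes on all multiples of degree at most $2k$ of the polynomials $x_e^2-x_e$ and $\sum_{e\in\delta^\pm(i)}x_e-1$.
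\end{definition}

For $k\ge2$ the first and second moments of $\pE$ are feasible for the first level RLT relaxation. Together with \cite{MS,HS} this gives
\begin{equation}\label{eq:chain}
v^1_{LBB}\le v^2_{LBB}\le v^3_{LBB}\le v_{RLT1}\le v^k_{LAS}\le OPT .
\end{equation}
Every fixed RLT level is dominated by $v^k_{LAS}$ for some fixed $k$.

To describe the fluctuations, let $\Pi_2,\Pi_3,\dots$ be independent Poisson processes on $(0,\infty)$, where $\Pi_j$ has intensity $y^{j-1}/j!$. Put
\[
\Lambda_s:=\prod_{j=2}^s \Big(\mathrm e^{-1/j}\prod_{y\in\Pi_j}(1+\mathrm e^{-y})\Big).
\]
This is a martingale with mean one and $\E\Lambda_s^2=\exp(\sum_{j=2}^s2^{-j}/j)$. Hence it converges in $L^2$ to a variable $\Lambda$ with $\E\Lambda^2=2\mathrm e^{-1/2}$. By the zero-one law, $\Lambda>0$ almost surely.

\begin{theorem}\label{thm:opt}
Let $\xi$ be exponential with mean one, let $Z$ be centered normal with variance $2/p-1$, and let $\xi,Z,\Lambda$ be independent. Then
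\begin{align*}
n\,(p\cdot OPT-1)&\ \Rightarrow\ \ln\xi+Z+\tfrac1p+\tfrac12-\ln\Lambda,\\
n\,(p\cdot OPT_{tour}-1)-\ln n&\ \Rightarrow\ \ln\xi+Z+\tfrac1p-\tfrac12 .
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:bounds}
For every fixed $k\ge2$, both $v^1_{LBB}$ and $v^k_{LAS}$ converge in probability to $1/(\mathrm ep)$. Consequently, the ratio of $OPT$ to each of the five bounds in \eqref{eq:chain} converges in probability to $\mathrm e$.
\end{theorem}

\section{The Optimal Value}\label{sec:opt}
In this section we prove Theorem \ref{thm:opt}, treating covers and tours together. Let $\cH$ be the set of all cycle covers, respectively all tours, of the complete digraph. Fix $a\in\mathbb R$, put $\sigma^2:=2/p-1$, and define
\[
\begin{array}{llll}
\text{for covers:}& p\theta=1+a/n, & \lambda=\mathrm e^{a-1}, & W=\mathrm e^{Z-\sigma^2/2}\Lambda,\\[2pt]
\text{for tours:}& p\theta=1+(\ln n+a)/n,\quad & \lambda=\mathrm e^{a},\quad & W=\mathrm e^{Z-\sigma^2/2}.
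\end{array}
\]
Let $X$ count the $H\in\cH$ that are contained in $G$ and cost at most $\theta$. Since $Z$ is symmetric, Theorem \ref{thm:opt} is equivalent to
\begin{equation}\label{eq:goal}
\PP(X=0)\to\E\,\mathrm e^{-\lambda W}\qquad\text{for every }a.
\end{equation}

\subsection{The first two moments}

\begin{proposition}\label{prop:moments}
We have $\E X\to\lambda$ and $\limsup\E[X(X-1)]\le\lambda^2\,\E W^2$. Pairs with more than $n^{1/4}$ common transitions contribute $o(1)$ to $\E[X(X-1)]$.
\end{proposition}

\begin{proof}
The simplex $\{y\in\mathbb R^n_+ : \sum_iy_i\le\theta\}$ has volume $\theta^n/n!$, and only an exponentially small fraction of it lies outside the unit cube. Hence $\E X\sim(p\theta)^n|\cH|/n!\to\lambda$.

Let $H\ne H'$. Their common arcs form cycles, on $u$ nodes in total, and $\rho$ paths, with $t$ transitions in total. For tours $u=0$. The number of nodes at which $H$ and $H'$ use different transitions is $m:=n-u-t$. A node with two different successors is such a node, and so are both successors. Thus $m\ge3$. Integrating over the cost of the common transitions shows that both solutions are counted with probability at most
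\[
p^{n+m-\rho}\binom{2m}{m}\frac{\theta^{n+m}}{(n+m)!}=\frac{p^{-\rho}(p\theta)^{n+m}}{n!\,m!}\,c_m,
\qquad
c_m:=\prod_{i=1}^m\frac{m+i}{n+i}=\prod_{i=1}^{n-m}\frac{m+i}{2m+i}.
\]

We expand $p^{-\rho}$ as a sum over markings of the common paths. A path with at least one transition must be marked and has weight $1/p$. A single arc is either unmarked, or marked with weight $1/p-1$. The generating function of a marked path, by number of transitions, is
\[
g(z)=\frac1{p(1-z)}-1 .
\]
Let $D_u$ be the number of derangements of $u$ elements. The total weight of all choices of the cycles and of $j\le m/2$ marked paths is
\[
\frac{n!\,D_u}{u!\,(m-2j)!}\cdot\frac{[z^t]g(z)^j}{j!}.
\]
Write $\kappa\,(m-j)!$ for the number of members of $\cH$ that contain such a choice. For tours $\kappa=1/(m-j)$. For covers $\kappa\le1$, and $\kappa\to1/\mathrm e$ when $u,t,j$ are fixed. Since $(m-j)!^2\le m!\,(m-2j)!$, we obtain
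\begin{equation}\label{eq:second}
\E[X(X-1)]\le\sum_{u,t}\frac{D_u}{u!}\,c_m\sum_{j\le m/2}\kappa^2(p\theta)^{n+m}\,\frac{[z^t]g(z)^j}{j!}.
\end{equation}
Here $\kappa^2(p\theta)^{n+m}=O(n^2/m^2)$, and this factor tends to $\lambda^2$ for fixed $u,t,j$. Evaluating $\mathrm e^{g}$ at $1-(t+2)^{-1/2}$ gives $[z^t]\mathrm e^{g(z)}\le \mathrm e^{O(\sqrt{t+1})}$. We split the sum according to $m$.

If $m\ge n/2$, then $c_m\le(2/3)^{u+t}$, and $c_m\to2^{-u-t}$ for fixed $u,t$. By dominated convergence this range tends to $\lambda^2\mathrm e^{g(1/2)}=\lambda^2\mathrm e^{\sigma^2}$ for tours. For covers there is the further factor $\sum_uD_u2^{-u}/u!=2\mathrm e^{-1/2}$. In both cases the limit is $\lambda^2\E W^2$, and the terms with $u+t>n^{1/4}$ contribute $o(1)$.

If $\sqrt n<m<n/2$, then $c_m\le(2m/(n+m))^m\le \mathrm e^{-\Omega(\sqrt n\ln n)}$. This range is negligible.

Finally, let $3\le m\le\sqrt n$. For $j\ge1$ we have $[z^t]g^j\le p^{-j}\binom{t+j-1}{j-1}$. For covers, the sum of $[z^t]g^j$ over $t\le n-m$ is therefore at most $(n/p)^j/j!$, and $\kappa^2(p\theta)^{n+m}=O(1)$. For tours only $t=n-m$ occurs, and $[z^t]g^j\le(m/n)(n/p)^j/j!$. In both cases the terms with a given $m$ sum to at most
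\[
O(n)\Big(\frac{2m}n\Big)^m\sum_{j\le m/2}\frac{(n/p)^j}{j!^2}
\le O(n)\Big(\frac{2m}n\Big)^m\Big(\frac n{m^2}\Big)^{m/2}\mathrm e^{2m/\sqrt p}
= O(n)\Big(\frac{2\mathrm e^{2/\sqrt p}}{\sqrt n}\Big)^m .
\]
The sum over $m\ge3$ is $O(n^{-1/2})$.
\end{proof}

\subsection{Short paths and short cycles}
We now identify the source of the factor $W$. For a transition put $\zeta_{ef}:=\mathrm e^{-npQ_{ef}}-\E\,\mathrm e^{-npQ_{ef}}$. Then $|\zeta|\le1$, $\E|\zeta|=O(1/n)$ and $\E\zeta^2\sim1/(2np)$. Define
\[
Y_0:=\frac{|A|-pn(n-1)}{np},\qquad Y_t:=\frac1{np}\sum_{P}\ \prod_{(e,f)\in P}\zeta_{ef}\quad(t\ge1),
\]
where $P$ ranges over the paths of $G$ with $t$ transitions. Let $\sigma_0^2:=1/p-1$ and $\sigma_t^2:=2^{-t}/p$ for $t\ge1$, so that $\sum_t\sigma_t^2=\sigma^2$.

The \emph{scaled cost} of a cycle is $np$ times its cost. Define $\Lambda_{s,n}$ like $\Lambda_s$, with the scaled costs of the $j$-cycles of $G$ in place of $\Pi_j$. Let $Z_t$ be independent centered normal variables with variances $\sigma_t^2$, independent of the processes $\Pi_j$. Set
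\[
W_{s,n}:=\Lambda_{s,n}\exp\sum_{t=0}^s(Y_t-\sigma_t^2/2),\qquad W_s:=\Lambda_s\exp\sum_{t=0}^s(Z_t-\sigma_t^2/2).
\]
For tours the factors $\Lambda_{s,n}$ and $\Lambda_s$ are omitted. With $Z=\sum_tZ_t$ we have $W_s\to W$ in $L^2$.

\begin{proposition}\label{prop:local}
For fixed $s$ we have $W_{s,n}\Rightarrow W_s$. For every bounded continuous $\phi$ we have $\E[X\phi(W_{s,n})]\to\lambda\,\E[W_s\phi(W_s)]$.
\end{proposition}

\begin{proof}
\emph{Paths.} Condition on $G$, whose degrees are $(1+o(1))np$ w.h.p. The terms of $Y_1,\dots,Y_s$ are orthogonal, so these variables are uncorrelated with variances $\sigma_t^2+o(1)$. A joint cumulant of $i$ path terms vanishes unless the paths are connected through common transitions. A connected union with $j$ transitions has at most $j+2$ nodes, and its cumulant is $O(n^{-j})$. Hence the joint cumulants of order $i$ of $Y_1,\dots,Y_s$ are $O(n^{2-i})$. Since $Y_0$ depends only on $G$, it follows that $(Y_0,\dots,Y_s)\Rightarrow(Z_0,\dots,Z_s)$.

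\emph{Planting.} Reweighting the instance by $X/\E X$ has the following description. Draw an ordinary instance and a uniform $H\in\cH$. Add the arcs of $H$, and redraw the costs of its transitions conditioned on having sum at most $\theta$. Up to $o(1)$ in total variation, these costs are $\theta\xi_i/(\xi_1+\dots+\xi_{n+1})$ with independent standard exponentials $\xi_i$.

Planting increases $Y_0$ by $\sigma_0^2+o(1)$ in probability. For $t\ge1$, only paths containing an arc of $H$ are affected. Before planting, their contribution to $Y_t$ has mean zero and variance $O(1/n)$. After planting, the paths inside $H$ contribute $2^{-t}/p+o(1)$ by the law of large numbers. There are $O(n^{1+j})$ paths with an arc of $H$ and exactly $j\ge1$ transitions outside $H$. Each gives a centered term with second moment $O(n^{-j})$. Two such terms are orthogonal unless they have the same transitions outside $H$, and only $O(1)$ paths share these. Their contribution to $Y_t$ thus has variance $O(1/n)$. So planting increases each $Y_t$ by $\sigma_t^2+o(1)$ in probability.

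\emph{Cycles.} Consider cycles of length at most $s$ and scaled cost at most a constant $K$. The $j$-cycles have limiting intensity $y^{j-1}/j!$. The union of two distinct intersecting cycles has more transitions than nodes, and the same holds for larger connected unions. So intersecting tuples contribute $o(1)$ to all factorial moments. Conditioning on a bounded number of disjoint cycles and their costs changes each $Y_t$ by $o(1)$, by the variance computation above. The method of factorial moments now shows that the scaled costs converge to $\Pi_2,\dots,\Pi_s$ on $[0,K]$, independently of the limits $Z_t$. The expected sum of $\mathrm e^{-y}$ over the short cycles with scaled cost $y>K$ tends to zero as $K\to\infty$, uniformly in $n$. Hence $W_{s,n}\Rightarrow W_s$.

It remains to see how planting a cover $H$ changes $\Lambda_{s,n}$. Suppose a short cycle meets $H$ in $i\ge1$ maximal paths, each with at least one arc, and has $j$ other nodes. It can be chosen in $O(n^{i+j})$ ways and has $2i+j$ transitions outside $H$. Such cycles contribute $O(1/n)$ to $\E\sum\mathrm e^{-y}$, both before and after planting. The numbers of $j$-cycles of $H$ itself are asymptotically independent Poisson variables with means $1/j$, and their scaled costs are asymptotically sums of $j$ standard exponentials. So planting adds an independent Poisson process with intensity $\mathrm e^{-y}y^{j-1}/j!$ to $\Pi_j$.

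Reweighting the limit by $W_s$ has exactly these effects. It shifts each $Z_t$ by $\sigma_t^2$ and, for covers, multiplies the intensity of each $\Pi_j$ by $1+\mathrm e^{-y}$. This proves the second statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Hide each transition independently with probability $n^{-1/2}$. Let $\cF$ be generated by $G$, the set of hidden transitions and the costs that are not hidden. Let $I_H$ indicate that $H$ is counted by $X$, and put $\pi_H:=\E[I_H|\cF]$ and $\mu:=\sum_H\pi_H$.

If $H$ has $h$ hidden transitions, then $\pi_H\le\theta^h/h!$. Since $h$ is independent of $I_H$ and tends to infinity in probability, $\E\sum_H\pi_H^2\to0$. By Harris' inequality, $\pi_H\pi_{H'}\le\E[I_HI_{H'}|\cF]$. Given $\cF$, the variable $I_H$ is independent of the family of all $I_{H'}$ such that $H'$ shares no hidden transition with $H$. The Chen-Stein bound \cite[Theorem 1]{AGG} therefore gives
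\[
|\PP(X=0\,|\,\cF)-\mathrm e^{-\mu}|\le\sum_H\pi_H^2+2\sum_{(H,H')}\E[I_HI_{H'}|\cF],
\]
where the last sum is over distinct $H,H'$ with a common hidden transition. By Proposition \ref{prop:moments}, its expectation is $O(n^{-1/4})+o(1)$. To prove \eqref{eq:goal} it thus suffices to show that $\mu\Rightarrow\lambda W$.

The same inequalities give $\limsup\E\mu^2\le\lambda^2\E W^2$. Let $\phi(w):=\min\{w,K\}$. Deleting all paths and cycles with a hidden transition changes each $Y_t$ by $o(1)$ in $L^2$, and $\ln\Lambda_{s,n}$ by $o(1)$ in $L^1$. Hence $\phi(W_{s,n})$ is within $o(1)$ in $L^2$ of an $\cF$-measurable variable. As $X$ is bounded in $L^2$, we get $\E[(X-\mu)\phi(W_{s,n})]\to0$. Proposition \ref{prop:local} now yields
\[
\limsup_{n}\E\big(\mu-\lambda\phi(W_{s,n})\big)^2\le\lambda^2\big(\E W^2-2\E[W_s\phi(W_s)]+\E\phi(W_s)^2\big).
\]
The right-hand side tends to zero as first $K\to\infty$ and then $s\to\infty$. Hence $\mu\Rightarrow\lambda W$.
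\end{proof}

\section{From Fractional Covers to Lasserre Solutions}\label{sec:ext}
In this section we prove the extension theorem. No randomness is involved.

Let $\cC$ be a finite family of nonempty subsets of $N$, with repetitions allowed, and let $w_C>0$ be weights. The \emph{Gram matrix} $\Gamma$ has entries $\Gamma_{uv}:=\sum_{C\ni u,v}w_C$. We use variables $z_C$ subject to the relations $z_C^2=z_C$, and $z_Cz_D=0$ for distinct intersecting members $C,D$.

\begin{definition}
The pair $(\cC,w)$ is an \emph{$M$-diffuse cover} if $\Gamma_{vv}=1$ for all $v$, $\Gamma_{uv}\le M/n$ for all $u\ne v$, $|C|\le M$ for all $C$, and $\Gamma\succeq I/M$.
\end{definition}

\begin{theorem}\label{thm:ext}
For every $k$ there is a $\gamma>0$ such that the following holds for all large $n$. If $(\cC,w)$ is an $n^\gamma$-diffuse cover, then there is a linear functional $\pE$ on the polynomials of degree at most $2k$ in $z$ such that
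\begin{enumerate}
\item[(i)] $\pE[1]=1$, and $\pE[z_C]=w_C$ for all $C$;
\item[(ii)] $\pE[(\sum_{C\ni v}z_C-1)g]=0$ for all $v\in N$ and all $g$ of degree less than $2k$;
\item[(iii)] $\pE[g^2]\ge0$ for all $g$ of degree at most $k$.
\end{enumerate}
\end{theorem}

Put $M:=n^\gamma$. We write $a\lesssim b$ if $a\le M^cb$ for a constant $c$ that depends only on $k$. We take $\gamma$ so small that every factor below which is $\lesssim n^{-1/2}$ is $o(1)$.

\subsection{A linear system on disjoint tuples}
Write $C\sim D$ if $C$ meets $D$. For a tuple $T$, write $C\sim T$ if $C$ meets some member of $T$. All tuples have at most $2k$ members. Diffuseness gives $w(\cC)\le n$ and $w\{C:C\sim D\}\lesssim1$. If $v\notin D$ and $D'$ is disjoint from $D$, it also gives
\begin{equation}\label{eq:small}
w\{C\ni v:C\sim D\}\lesssim\tfrac1n,\quad w\{C:C\sim D,\ C\sim D'\}\lesssim\tfrac1n,\quad w\{C:|C\cap D|\ge2\}\lesssim\tfrac1n .
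\end{equation}

We work with functions of several arguments. Each argument ranges over $\cC$, with measure $w$, or over $N$, with counting measure. Let $\|\varphi\|$ be the $L^2$ norm. Let $\|\varphi\|_*$ be the largest $L^2$ norm of a function obtained from $\varphi$ by fixing one or more arguments, possibly all of them. Define
\[
\tn\varphi:=\max\{\|\varphi\|,\ \sqrt n\,\|\varphi\|_*\}.
\]

Let $(\partial\varphi)(v):=\sum_{C\ni v}w_C\varphi(C)$. Its adjoint is $(\partial^*\psi)(C)=\sum_{v\in C}\psi(v)$, and $\partial\partial^*=\Gamma$. Thus $B:=\partial^*\Gamma^{-1}$ is a right inverse of $\partial$. With $E:=\Gamma-I$ we have
\begin{equation}\label{eq:inverse}
\Gamma^{-1}=I-E+E\,\Gamma^{-1}E .
\end{equation}
The rows of $E$ have Euclidean norm at most $M/\sqrt n$, so all entries of $\Gamma^{-1}-I$ are $\lesssim1/n$ in absolute value. Hence the kernels of $\partial$ and $B$ have absolute row and column integrals $\lesssim1$. By the Schur test and the triangle inequality, applying $\partial$ or $B$ to one argument increases $\tn\cdot$ by a factor $\lesssim1$. A subscript indicates the argument, and by default $\partial$ acts on the last one.

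Put $\varphi^\sharp:=(\partial\varphi^2)^{1/2}$. Then $\|\varphi^\sharp\|\lesssim\|\varphi\|$ and $\tn{\varphi^\sharp}\lesssim\tn\varphi$. Indeed, summing over $v$ counts each $C$ at most $M$ times, while fixing $v$ averages over the sets $C\ni v$. If $v\notin\bigcup T$, then Cauchy-Schwarz and \eqref{eq:small} give
\begin{equation}\label{eq:cs}
\sum_{C\ni v,\ C\sim T}w_C\,|\varphi(S,C)|\lesssim n^{-1/2}\,\varphi^\sharp(S,v).
\end{equation}

A tuple is \emph{disjoint} if its members are pairwise disjoint, and $\one_{\rm dis}$ is the indicator of this property. Let $\cD_j$ be the space of symmetric functions on $\cC^j$ that vanish outside the disjoint tuples.

\begin{definition}
A function $b(S,v)$ on $\cC^{j-1}\times N$, where $j\ge2$, is \emph{admissible} if $b(\cdot,v)\in\cD_{j-1}$ for all $v$, if $b(S,v)=0$ whenever $v\in\bigcup S$, and if $\sum_{C\ni v'}w_C\,b(S',C,v)$ is symmetric in $v$ and $v'$ for all $S'\in\cC^{j-2}$.
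\end{definition}

If $\varphi\in\cD_j$, then $\partial\varphi$ is admissible. The converse holds with control of the norm.

\begin{proposition}\label{prop:solve}
Let $2\le j\le 2k$ and let $b$ be admissible. There is a $u\in\cD_j$ with $\partial u=b$ and $\tn u\lesssim\tn b$. Moreover, $u=\one_{\rm dis}\sum_{i=1}^j\partial_i^*r_i$ for functions $r_i$ with $\|r_i\|\lesssim\tn b$.
\end{proposition}

\begin{proof}
Let $b_i$ be $b$ with its node argument in position $i$. By admissibility, $\partial_lb_i=\partial_ib_l$ for $i\ne l$. Put $P:=B\partial$ and
\[
\varphi:=\sum_{i=1}^j(I-P_1)\cdots(I-P_{i-1})B_ib_i .
\]
We claim that $\partial_l\varphi=b_l$ for each $l$. The terms with $i>l$ vanish, because $\partial(I-P)=0$. A term with $i<l$ gives $(I-P_1)\cdots(I-P_{i-1})P_ib_l$. The term $i=l$ gives $(I-P_1)\cdots(I-P_{l-1})b_l$. These telescope to $b_l$.

Averaging over permutations of the arguments preserves these equations, so we may take $\varphi$ symmetric. We have $\tn\varphi\lesssim\tn b$. Since $B=\partial^*\Gamma^{-1}$, we also have $\varphi=\sum_i\partial_i^*r_i$ with $\|r_i\|\lesssim\tn b$.

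Let $u':=\one_{\rm dis}\varphi\in\cD_j$. The residual $b-\partial u'$ is again admissible. For disjoint $S$ and $v\notin\bigcup S$ it equals $\sum_{C\ni v,\,C\sim S}w_C\varphi(S,C)$, and elsewhere it is zero. By \eqref{eq:cs}, $\tn{b-\partial u'}\lesssim n^{-1/2}\tn b$, so the residual has norm at most $\tn b/2$. We repeat the construction with the residual and let $u$ be the sum of the resulting series.
\end{proof}

\subsection{Construction of the moments}
We identify disjoint tuples with unordered families, and put $z_S:=\prod_{C\in S}z_C$ and $w_S:=\prod_{C\in S}w_C$. The monomials $z_S$ with $S$ disjoint form a basis. We define
\[
\pE[z_S]:=w_Sf(S),\qquad f(S):=\one_{\rm dis}(S)\sum_{T\subseteq S}u(T),
\]
where $u(\emptyset)=1$ and $u(C)=0$ for single sets. This gives (i). Write $f_j,u_j\in\cD_j$ for the restrictions to $j$-tuples. Property (ii) is equivalent to
\begin{equation}\label{eq:consistent}
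(\partial f_j)(S,v)=\one\big[v\notin\textstyle\bigcup S\big]\,f_{j-1}(S),\qquad 1\le j\le2k .
\end{equation}
For $j=1$ this is the condition $\Gamma_{vv}=1$.

\begin{proposition}\label{prop:u}
One can choose $u_2,\dots,u_{2k}$ such that \eqref{eq:consistent} holds, $\tn{u_j}\lesssim1$, and $u_j=\one_{\rm dis}\sum_i\partial_i^*r_i$ with $\|r_i\|\lesssim1$.
\end{proposition}

\begin{proof}
Suppose that $u$ has been chosen on tuples with fewer than $j$ members. Equation \eqref{eq:consistent} for $j$ reads $\partial u_j=b$, where
\[
b(S,v):=\one\big[v\notin\textstyle\bigcup S\big]f_{j-1}(S)-\partial(f_j-u_j)(S,v)
\]
is already determined. The second term is admissible, since $f_j-u_j\in\cD_j$. For the first term, take distinct $v,v'\notin\bigcup S'$. By \eqref{eq:consistent} for $j-1$,
\[
\sum_{C\ni v',\ C\not\ni v}w_Cf_{j-1}(S',C)=f_{j-2}(S')-\sum_{C\ni v,v'}w_Cf_{j-1}(S',C),
\]
which is symmetric in $v$ and $v'$. If one of the two nodes lies in $\bigcup S'$, both sums in the symmetry condition vanish. So $b$ is admissible, and by Proposition \ref{prop:solve} it remains to show that $\tn b\lesssim1$.

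Let $\chi_U(C)$ indicate that $C$ meets every member of $U$. For disjoint $S$ and $v\notin\bigcup S$ put
\begin{align*}
\varphi_U(S,C)&:=\chi_U(C)\,\one[C\not\sim S\setminus U]\,\big(u(S\setminus U)+u(S\setminus U,C)\big),\\
\Delta(S,v)&:=-u(S)+\sum_{U\subseteq S}(-1)^{|U|}(\partial\varphi_U)(S,v).
\end{align*}
Inclusion-exclusion gives $\sum_{S'\subseteq S}\Delta(S',v)=(\partial f)(S,v)-f(S)$. By induction, $\Delta(S',v)=0$ for $|S'|<j-1$. Hence, for $|S|=j-1$,
\[
b(S,v)=u(S)\,w\{C\ni v:C\sim S\}-\sum_{\emptyset\ne U\subseteq S}(-1)^{|U|}(\partial\varphi_U)(S,v).
\]
The first term is $\lesssim|u(S)|/n$ in absolute value, so its $\tn\cdot$ norm is $\lesssim1$.

Let $U\neq\emptyset$. As a function of $(U,C)$, the indicator $\chi_U(C)$ has integral $\lesssim n$, and it has integral $\lesssim1$ once any argument is fixed. With the induction hypothesis this gives $\|\varphi_U\|\lesssim\sqrt n$ and $\|\varphi_U\|_*\lesssim1$. That is, $\tn{\varphi_U}\lesssim\sqrt n$. Since $\varphi_U$ vanishes unless $C\sim S$, inequality \eqref{eq:cs} shows that the term for $U$ has $\tn\cdot$ norm $\lesssim1$.
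\end{proof}

\subsection{Positivity}

\begin{proof}[Proof of Theorem \ref{thm:ext}]
It remains to prove (iii). Write $g=\sum_Sg(S)z_S$, with coefficient functions $g_j\in\cD_j$ for $j\le k$. Call $g$ \emph{harmonic} if $\partial g_j=0$ for all $j\ge1$.

The orthogonal complement of $\ker\partial$ in $\cD_j$ is spanned by the coefficient functions of $z_S\sum_{C\ni v}z_C$, where $|S|=j-1$ and $v\notin\bigcup S$. By (ii), replacing such a polynomial by $z_S$ does not change $\pE[g^2]$. Working down from degree $k$, we may assume that $g$ is harmonic. Then
\[
h(S):=\sum_{S'}w_{S'}\,g(S,S')
\]
is harmonic as well, and it vanishes outside the disjoint families.

Separate the common part $R$ of two monomials. With $\chi(C,D):=\one[C\sim D]$ we obtain
\[
\pE[g^2]=\sum_{R,S,T}w_Rw_Sw_T\,g(R,S)\,g(R,T)\prod_{C\in S,\,D\in T}\big(1-\chi(C,D)\big)\sum_{V\subseteq(R,S,T)}u(V).
\]
After expanding the product, the terms are indexed by $V$ and a bipartite graph $F\subseteq S\times T$. Call a member of $S$ or $T$ \emph{idle} if it lies outside $V$ and is isolated in $F$. Summing over the idle members replaces $g$ by $h$. Therefore
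\begin{equation}\label{eq:expand}
\pE[g^2]=\sum_{R,S,T}w_Rw_Sw_T\,h(R,S)\,h(R,T)\sum_{F,V}(-1)^{|F|}\,u(V)\prod_{(C,D)\in F}\chi(C,D),
\end{equation}
where only pairs $(F,V)$ without idle members occur.

Put $\Sigma:=\sum_Rw_Rh(R)^2$. The terms with $S=T=\emptyset$ sum to $\sum_Rw_Rh(R)^2f(R)$. This is at least $\Sigma/2$, because $|u(V)|\lesssim n^{-1/2}$ for $V\ne\emptyset$.

For the other terms, order the members of $S$ and $T$, and fix $R$ and a pattern $(|S|,|T|,F,V)$. There are $O_k(1)$ patterns. Put $\alpha(S):=h(R,S)$ and $\beta(T):=h(R,T)$. We claim that the sum over $S$ and $T$ has absolute value
\begin{equation}\label{eq:claim}
\lesssim n^{-1/2}\|\alpha\|\,\|\beta\| .
\end{equation}
Multiplying by $w_R$ and summing over $R$ and the patterns then gives a total of $o(\Sigma)$, which proves (iii). We distinguish three cases.

\emph{Case 1: some member of $S$ or $T$ lies outside $V$.} Consider an edge of $F$ with an end $C$ that lies outside $V$ and has degree one, and let $D$ be its other end. Replace the factor $\chi(C,D)$ by $\chi(C,D)-|C\cap D|$. This does not change the sum. Indeed, $C$ occurs elsewhere only as an argument of $h$, and $\sum_Cw_C|C\cap D|\,h(\cdot,C)=\sum_{v\in D}(\partial h)(\cdot,v)=0$. The new factor is at most $M$ in absolute value, and it vanishes unless $|C\cap D|\ge2$. We make this replacement once for every such edge.

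We may restrict the sum to disjoint $S$ and disjoint $T$. In a nonzero term, each member outside $V$ now either shares two nodes with a member of the other side or meets two disjoint members of the other side. By \eqref{eq:small}, once the other side is given, this member ranges over a set of weight $\lesssim1/n$.

Let $S_1,T_1$ consist of the members in $V$, and let $S_0,T_0$ be the rest. For fixed $S_1,T_1$, the product of the edge factors is a kernel in $(S_0,T_0)$. Its absolute row integrals are $\lesssim n^{-|T_0|}$ and its absolute column integrals are $\lesssim n^{-|S_0|}$. By the Schur test its norm is $\lesssim n^{-1/2}$. So the sum is
\[
\lesssim n^{-1/2}\sum_{S_1,T_1}w_{S_1}w_{T_1}\,|u(V)|\,\|\alpha(S_1,\cdot)\|\,\|\beta(T_1,\cdot)\| .
\]
As a function of $(S_1,T_1)$, the factor $u(V)$ has $L^2$ norm $\lesssim1$. Cauchy-Schwarz gives \eqref{eq:claim}.

In the remaining cases $V$ contains $S$ and $T$. Since $u$ vanishes outside the disjoint tuples, only $F=\emptyset$ contributes.

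\emph{Case 2: $V$ also contains a member of $R$.} Then an argument of $u$ is fixed. Now \eqref{eq:claim} follows from $\|u_{|V|}\|_*\lesssim n^{-1/2}$ and Cauchy-Schwarz.

\emph{Case 3: $V=(S,T)$.} Since $u_1=0$, we may assume that $|V|\ge2$ and use the representation in Proposition \ref{prop:u}. By symmetry it suffices to treat a term $\partial_i^*r_i$ whose $i$th argument is the member $C$ of $S=(S',C)$. It contributes
\[
\sum_{S',T,v}w_{S'}w_T\,\one_{\rm dis}(S',T)\,r_i(S',v,T)\,\beta(T)\sum_{C\ni v,\ C\not\sim T}w_C\,\alpha(S',C).
\]
If $v\in\bigcup T$, the inner sum is empty. Otherwise, harmonicity turns it into minus the sum over the sets $C\ni v$ with $C\sim T$. By \eqref{eq:cs} this is $\lesssim n^{-1/2}\alpha^\sharp(S',v)$ in absolute value. Cauchy-Schwarz and $\|r_i\|\lesssim1$ give \eqref{eq:claim}.
\end{proof}

\section{The Value of the Bounds}\label{sec:bounds}
In this section we prove Theorem \ref{thm:bounds}. We first bound $v^1_{LBB}$ from below. We then construct a cheap diffuse cover by cycles of $G$ and apply Theorem \ref{thm:ext}.

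\subsection{The linearization based bound}

\begin{proposition}\label{prop:lower}
For every $0<c<1/\mathrm e$, w.h.p.\ $v^1_{LBB}\ge c/p-o(1)$.
\end{proposition}

\begin{proof}
Call a closed trail with $t$ arcs \emph{cheap} if its $t$ transitions cost less than $ct/(np)$ in total. Counting trails together with a starting arc, the expected total length of all cheap closed trails is at most
\[
\sum_{t\ge 2}(np)^t\frac{(ct/(np))^t}{t!}\le\sum_{t\ge2}(c\,\mathrm e)^t=O(1).
\]
So this total length is $o(n)$ w.h.p. A feasible $y$ in \eqref{eq:lbb} is a circulation in the line digraph of $G$. It decomposes into distinct closed trails of $G$, each with weight at most one, whose weighted lengths sum to $n$. The trails that are not cheap have weighted length $n-o(n)$, and they cost at least $c/(np)$ per arc.
\end{proof}

\subsection{Connectors}
Fix $\gamma>0$ and $\varepsilon\in(0,1)$, and put $\tau:=\min\{\gamma/7,1/100\}$. We generate the costs as
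\[
Q=1-\exp\big(-\min\{Q'/(1-\varepsilon),\,Q''/\varepsilon\}\big),
\]
where $Q'$ and $Q''$ assign independent standard exponentials to the transitions. Then $Q\le Q'/(1-\varepsilon)$ and $Q\le Q''/\varepsilon$. We use $Q'$ to find long cheap paths, and $Q''$ to close them into cycles and to balance the node weights. We use two standard facts that hold w.h.p. All degrees of $G$ are $(1\pm n^{-0.4})np$, and its adjacency matrix differs from $pJ$ by $o(n)$ in spectral norm.

Call a transition \emph{light} if its $Q''$-cost is at most $n^{\tau-1}$. This has probability $q\sim n^{\tau-1}$. Let $s:=\lceil20/\tau\rceil$ and $r:=2s$. A \emph{connector} is a sequence $(v_1,\dots,v_r)$ of distinct nodes that forms a cycle of $G$ with only light transitions.

\begin{proposition}\label{prop:conn}
W.h.p.\ the following holds uniformly. Let $L$ be a set of at most two positions, or let $L=\{1,2,s+1,s+2\}$. Prescribe distinct nodes at the positions in $L$. Suppose that this prescribes $i$ arcs of the cycle and that they all belong to $G$. Then the number of connectors with these nodes is $(1+o(1))\,n^{r-|L|}p^{r-i}q^r$.
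\end{proposition}

\begin{proof}
We use the following consequence of the Kim-Vu inequality \cite{KV}. Let $Y$ be a multilinear polynomial of bounded degree, with nonnegative coefficients, in polynomially many independent indicators. If every partial derivative of positive order has expectation $O(n^{-\tau})\E Y$, then $Y=(1+o(1))\E Y$ with probability $1-n^{-\omega(1)}$.

Our count is such a polynomial in the indicators of the unprescribed arcs and the light transitions, and it has the stated mean. Differentiate with respect to $j$ transitions and some arcs, which together involve $a$ unprescribed nodes. The expectation is multiplied by $O(n^{-a}q^{-j})=O(n^{j-a-j\tau})$.

If $j=0$, then $a\ge1$. If $j\ge5/\tau$, we use $a\ge j-4$, which holds because the transitions have distinct middle nodes. If $1\le j<5/\tau$, then each group of overlapping transitions covers an interval of fewer than $s-1$ positions. This interval contains at most two prescribed positions, and it has at least two more positions than transitions. So $a\ge j$. In all cases the factor is $O(n^{-\tau})$. A union bound finishes the proof.
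\end{proof}

\subsection{A cheap diffuse cover}

\begin{proposition}\label{prop:cover}
W.h.p.\ there is a weighted family of cycles of $G$ whose node sets form an $n^\gamma$-diffuse cover and which satisfies
\[
\sum_Cw_C\,\mathrm{cost}(C)\le\frac{1/\mathrm e+2\varepsilon}{(1-\varepsilon)p}+o(1).
\]
\end{proposition}

\begin{proof}
We condition on $G$ and $Q''$ with the properties above.

\emph{Step 1: cheap walks.} Consider the infinite tree in which the lengths of the edges from each vertex to its children form an independent Poisson process of rate one. Let $B_b$ be the least distance from the root to generation $b$. By Kingman's first birth theorem \cite{Kingman}, almost surely
\[
B_b/b\to\inf\Big\{x\ge0:\inf_{\vartheta>0}\mathrm e^{\vartheta x}/\vartheta\ge1\Big\}=1/\mathrm e .
\]
Since $B_b$ is at most a sum of $b$ independent standard exponentials, the convergence also holds in mean. So we can fix constants $a$ and $b$ such that, using only the first $a$ children of each vertex, the least distance to generation $b$ has mean at most $b(1/\mathrm e+\varepsilon)$.

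Let $d\sim np$ be the minimum out-degree of $G$. A \emph{row} for an arc $(i,j)$ is a Poisson process of rate $d$ whose points carry independent uniform labels from $\delta^+(j)$. The first points with the various labels are independent exponentials of rate at most one. Hence, given one independent row per arc, we can generate $Q'$ so that $Q'_{ef}$ is at most the first point with label $f$ in the row of $e$.

A \emph{run} starts with a uniform node and a uniform arc leaving it. To \emph{explore} an arc means to draw a fresh row for it, even if the arc was explored before. The labels of the first $a$ points are its children. The run explores recursively until it has a tree of depth $b$. It then moves along the shortest branch, where lengths are the positions of the points. It repeats this $\lceil n^{2\tau}\rceil$ times, and produces a walk with $\ell:=2+b\lceil n^{2\tau}\rceil$ nodes.

The labels are independent of the positions. So this walk is a simple random walk on $G$, and each of the $O(\ell)$ explored arcs is distributed as the last arc of such a walk. By the degree bounds, each node of the walk equals a given node with probability at most $(1+n^{-1/3})/n$. Any bounded number $j$ of its positions take given values with probability $O(n^{-j})$.

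\emph{Step 2: closing the walks.} If the first and last arcs of the walk are node-disjoint, choose a uniform connector in which $(v_1,v_2)$ is the last arc and $(v_{s+1},v_{s+2})$ is the first arc. Append $v_3,\dots,v_s$ to the walk. All new transitions of the closed walk are light.

By Proposition \ref{prop:conn}, a given connector is chosen with probability $O((nq)^{-r})$. If we also prescribe the node at a position of the walk outside its first and last arcs, we gain a factor $O(1/n)$. Using the proposition again, each appended position takes a given value with probability $O(1/n)$. Any two positions of the closed walk take given distinct values with probability $O(n^{-2})$. The appended nodes meet the original walk with probability $O(\ell/n)$.

Perform $m:=\lfloor n^{2-8\tau}\rfloor$ independent runs, and put $D:=m\ell/n=\Theta(n^{1-6\tau})$. The actual row of an arc is the first row drawn for it, or a new row if it was never explored. The actual rows are independent and have the correct law. We use them to generate $Q'$.

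A run is \emph{good} if it produces a cycle and none of its explored arcs is explored a second time in any run. For a good run, the $Q'$-cost of the walk from Step 1 is at most the total length of its branches. A run fails to be good with probability $O(\ell^2/n+m\ell^2/n^2)=O(n^{-4\tau})$. By Markov's inequality, Chernoff's inequality and the law of large numbers, the following hold w.h.p.
\begin{itemize}
\item At least $(1-n^{-3\tau})m$ runs are good.
\item Each node lies on at most $(1+O(1/\ell))D$ of the cycles.
\item Each pair of nodes lies on at most $\ln n$ of the cycles, as the mean is $O(m\ell^2/n^2)=O(n^{-4\tau})$.
\item The branches of all runs have total length at most $m\ell\,(1/\mathrm e+2\varepsilon)/(np)$.
\end{itemize}

Let $\eta:=n^{-3\tau/2}$, and give the cycle of each good run the weight $(1-2\eta)/D$. The weighted cost of these cycles is at most
\[
\frac{1/\mathrm e+2\varepsilon}{(1-\varepsilon)p}+O\Big(\frac mD\,n^{\tau-1}\Big),
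\]
and the last term is $O(n^\tau/\ell)=o(1)$.

\emph{Step 3: balancing.} Let $\psi_v$ be one minus the current weight of the cycles through $v$. Since $1/\ell=o(\eta)$, we have $\psi_v\ge2\eta(1-o(1))$ for all $v$, and $\sum_v\psi_v\le2\eta(1+o(1))n$. Thus $\psi_v=2\eta(1+h_v)$ with $\min_vh_v\ge-o(1)$ and $\sum_v|h_v|=o(n)$.

Let $\Gamma_0$ be the Gram matrix of all connectors, each with weight $1/D_0$, where $D_0:=rn^{r-1}(pq)^r$. By Proposition \ref{prop:conn}, its diagonal entries are $1+o(1)$, and for $u\ne v$
\[
(\Gamma_0)_{uv}=\frac1n\Big(r-3+\frac{\one[(u,v)\in A]+\one[(v,u)\in A]}p+o(1)\Big).
\]
Hence $\Gamma_0$ has row sums $r+o(1)$ and differs from $I+(r-1)J/n$ by $o(1)$ in spectral norm. In particular $\Gamma_0\succeq I/2$. Apply \eqref{eq:inverse} after scaling the diagonal to one. It shows that $\Gamma_0^{-1}$ has diagonal entries $1+o(1)$ and other entries $O(1/n)$.

Put $y:=\Gamma_0^{-1}\psi$. The preceding estimates give, uniformly in $v$,
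\[
y_v=2\eta\big(1/r+(1+o(1))h_v+o(1)\big),\qquad\text{so}\qquad \eta/r\le y_v\le O(1).
\]
Add every connector $K$ to the family, with weight $\sum_{v\in K}y_v/D_0$. This adds the weight $(\Gamma_0y)_v=\psi_v$ at node $v$, so every node now has weight exactly one. The added cost is at most $\sum_v\psi_v\cdot n^{\tau-1}/\varepsilon=O(\eta n^\tau)=o(1)$.

All cycles have at most $\ell+r$ nodes. Each pair of nodes has weight at most $\ln n/D+O(1/n)\le n^{7\tau}/n$. The Gram matrix of the whole family satisfies $\Gamma\succeq\eta\Gamma_0\succeq\eta I/2$. Since $7\tau\le\gamma$, the cover is $n^\gamma$-diffuse.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounds}]
Take $\gamma$ from Theorem \ref{thm:ext}, and apply that theorem to the cover of Proposition \ref{prop:cover}. Substitute $x_e:=\sum_{C\ni e}z_C$, where the sum is over the cycles that use arc $e$. These cycles intersect pairwise, so $x_e^2=x_e$. Both degree sums at a node $v$ become $\sum_{C\ni v}z_C$. The substitution does not increase degrees, so $\pE$ gives a feasible solution of level $k$.

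For a transition $(e,f)$, a cycle through $e$ and a cycle through $f$ always intersect. Hence $x_ex_f=\sum_{C\ni e,f}z_C$, and
\[
v^k_{LAS}\le\pE[x^TQx]=\sum_Cw_C\,\mathrm{cost}(C)\le\frac{1/\mathrm e+2\varepsilon}{(1-\varepsilon)p}+o(1)
\]
w.h.p. Since $\varepsilon$ is arbitrary, Proposition \ref{prop:lower} and \eqref{eq:chain} give the first statement. The second follows from Theorem \ref{thm:opt}.
\end{proof}

\section{Conclusion}
On Erd\H os-R\'enyi instances with uniform costs, the \textsc{QCCP} and the \textsc{QTSP} have optimal value $1/p+o(1)$, with explicit fluctuations of order $1/n$, see Theorem \ref{thm:opt}. Dropping the subtour constraints lowers the optimum by only $(\ln n+O(1))/(np)$ in probability.

The bounds behave differently. By Theorem \ref{thm:bounds}, the agreement between $LBB1$ and the more expensive bounds observed in \cite{MS} persists in the limit and extends to every fixed Lasserre level. The small gaps observed there do not persist, as each of these bounds tends to about $36.8\%$ of the optimum.

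Theorem \ref{thm:ext} uses no property of cycles, so it applies to any set partitioning formulation with a diffuse fractional solution. Our proof requires the level to be fixed, and we do not know how fast it must grow before the bound improves. The proof of Theorem \ref{thm:opt} is not constructive. It is open whether a cycle cover of bounded cost can be found in polynomial time.

\end{document}
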